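# A Logarithmic Iteration Threshold for Level-Independent Convergence of Line Search Multigrid in Uniformly Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line search multigrid method of Wen and Goldfarb moves to a coarser level when the restricted gradient is at least $\kappa$ times the gradient in norm, and it takes at most $K$ iterations there. For uniformly convex problems with $N$ coarse levels, their linear rate deteriorates like $(c\kappa^2/K)^N$. We prove that a cap $K$ of order $\log(1/\kappa)$ makes the rate independent of $N$, and that $O(\log(1/\kappa))$ finest-level iterations then halve the optimality gap. The convexity constants, the extreme singular values of the prolongations and the angle bound for direct steps are assumed to be uniform over the levels. For Armijo parameters below $1/2$, a quadratic example shows that this order of $K$ is necessary as $\kappa\to0$. For finite element problems that are uniformly convex and smooth in the energy norm, the rate with inexact Newton steps is also mesh-independent, and two variants with level-dependent caps need only linear work per digit of accuracy.

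**Key words.** convex optimization, multigrid, line search, level-independent convergence, lower bound

## 1. Introduction

Discretizing an infinite dimensional convex problem at several resolutions gives a family of problems

$$\min_{x\in\mathbb R^{n_h}} f_h(x),\qquad h=0,1,\dots,N. \tag{1.1}$$

Only the finest one, $h=N$, has to be solved. The others are available for computing cheap search directions. A basic question about any method that uses them is whether its rate of convergence survives as levels are added.

For linear equations this question is well understood. In the algebraic multilevel iteration of Axelsson and Vassilevski [2] and the Krylov cycles of Notay and Vassilevski [10], sufficiently many inner iterations compensate for the loss between levels. Placing these iterations only on every $s$th level can keep the work linear [10, 15]. For convex minimization, Tai and Xu [12] and Chen, Hu and Wise [6] proved uniform rates for subspace correction methods. There, every correction is computed from the finest objective or its gradient.

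Nash's MG/OPT [9], which descends from Brandt's full approximation scheme [5], instead builds each coarse model from the next finer model. Gratton, Sartenaer and Toint [7] let a gradient test with a parameter $\kappa$ decide when to recurse. Wen and Goldfarb [16, 17] combined this test with a line search and a cap $K$ on the coarse iterations. Their method has no schedule of smoothing steps. For uniformly convex problems they proved R-linear convergence [16, Theorem 4.11]. The proof bounds the number of finest-level iterations that halve the optimality gap by

$$O\big(K\,(CK/\kappa^{2})^{N}\big). \tag{1.2}$$

This is exponential in $N$ and increases with $K$.

Later analyses mostly concern other settings. Ho, Kočvara and Parpas [8] avoid the dependence on $K$ for a two-level Newton-type model, with a guaranteed decrease proportional to $\kappa^2$. Vanmaele, Elshiaty and Petra [14] prove a two-level linear rate. The rates of Ang, De Sterck and Vavasis [1] are those of the fine-level steps taken in every cycle. Tsipinakis and Voigt [13] obtain an $O(k^{-2})$ rate for a nonrecursive regularized Newton method. We know of no level-independent linear rate for the recursive method of [16].

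In this paper we replace (1.2) by three bounds for the same method. Take the hypotheses of [16, Theorem 4.11], with $\kappa\le1$. Let $C$ denote constants that depend on the convexity, prolongation, angle and line search constants, but not on $N$, $K$ or $\kappa$. Theorem 3.6 shows that the gap is halved within

- $C\kappa^{-2}\max\{1,C/(K\kappa^2)\}^N$ iterations, for every $K$;
- $C\log(2/\kappa)$ iterations, **independently of $N$**, if $K\ge C\log(2/\kappa)$;
- $C_N\log^N(2/\kappa)$ iterations, for every $K$, where $C_N$ also depends on $N$.

The last two bounds require prolongations of full column rank, and their constants involve the smallest singular value. For Armijo parameters below $1/2$ and small $\kappa$, Theorem 3.8 gives a lower bound of order $(c\log(1/\kappa)/K)^N$. Hence the threshold for level independence has exact order $\log(1/\kappa)$, and the third bound has the exact order in $\kappa$ for fixed $N$ and $K$.

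The induction over levels follows the idea of [2, 10]. Two further observations drive the proof. First, a fixed fraction of any decrease of the coarse model is passed to the finer level, however many steps produced it. Second, although one recursive step may remove only a fraction of order $\kappa^2$ of the gap, the test cannot keep admitting such weak steps for more than $O(\log(2/\kappa))$ iterations once the coarse solves are effective.

Section 2 recalls the method. Section 3.1 proves the upper bounds, section 3.2 proves the lower bound, and section 3.3 treats a finest objective that is merely convex. Section 4 applies the results to finite elements, and section 5 discusses their limits.

In $x_{h,k}$, the first subscript is the level and the second is the iteration. Each level carries a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm. The prolongation from level $h-1$ to level $h$ is $P_h$, and $R_h=P_h^\top$. For $p\le h$ we put $P_{h,p}=P_h\cdots P_{p+1}$ and $R_{p,h}=P_{h,p}^\top$, with $P_{h,h}=I$.

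## 2. The Line Search Multigrid Method

A call on level $h$ receives a point $x_{h,0}$ and a vector $g_{h,0}$. It works on the model

$$\psi_h(x)=f_h(x)-(\nabla f_h(x_{h,0})-g_{h,0})^\top x,$$

whose gradient at $x_{h,0}$ is $g_{h,0}$. We write $g_{h,k}=\nabla\psi_h(x_{h,k})$. On the finest level $g_{N,0}=\nabla f_N(x_{N,0})$, so that $\psi_N=f_N$. The switching test of [7, 16] is

$$|R_hg_{h,k}|\ge\kappa|g_{h,k}|. \tag{2.1}$$

At a point $x$ with gradient $g$, a step size $\alpha>0$ along $d$ must satisfy the Armijo–Wolfe conditions

$$\psi_h(x+\alpha d)\le\psi_h(x)+\rho_1\alpha\, g^\top d,\qquad \nabla\psi_h(x+\alpha d)^\top d\ge\rho_2\,g^\top d, \tag{2.2}$$

where $0<\rho_1<\rho_2<1$.

**Algorithm 1.** $\mathrm{MLS}(h,x_{h,0},g_{h,0})$. For $k=0,1,\dots$:

1. If $g_{h,k}=0$, or if $h<N$ and $k=K$, return $x_{h,k}$.
2. If $h>0$ and the switching test holds, take the *recursive* direction
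$$d_{h,k}=P_h\big(\mathrm{MLS}(h-1,R_hx_{h,k},R_hg_{h,k})-R_hx_{h,k}\big).$$
Otherwise compute a *direct* descent direction $d_{h,k}$ on level $h$.
3. Choose $\alpha_{h,k}$ satisfying (2.2) and set $x_{h,k+1}=x_{h,k}+\alpha_{h,k}d_{h,k}$.

This is Algorithm 3 of [16], with $K\ge1$. Since we study rates, its stopping tolerances are set to zero.

The iterations of one call form a *minimization sequence*. The *height* of an iteration is the finest level on which a direct step is taken during it. Thus a direct iteration on level $h$ has height $h$, and an iteration of height $p$ moves within the range of $P_{h,p}$.

## 3. Convergence Analysis

For $p\le h$, define the *partial gap* of the model $\psi_h$ by

$$\mathcal E_p(x)=\psi_h(x)-\inf_y\psi_h(x+P_{h,p}y).$$

It is nondecreasing in $p$, and $E_{h,k}=\mathcal E_h(x_{h,k})$ is the full optimality gap. Let $\delta_{h,k}=\psi_h(x_{h,k})-\psi_h(x_{h,k+1})$. An iteration of height at most $p$ leaves the infimum unchanged, so it lowers $\mathcal E_p$ by exactly $\delta_{h,k}$.

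### 3.1. Uniformly Convex Problems

**Assumption 3.1.** Each $f_h$ is convex and continuously differentiable. There are constants $0<m\le M$ such that

$$m\|x-y\|^2\le(\nabla f_h(x)-\nabla f_h(y))^\top(x-y)\le M\|x-y\|^2 \tag{3.1}$$

whenever $x$ and $y$ lie in the level set $\{\psi_h\le\psi_h(x_{h,0})\}$ of a minimization sequence. There are constants $0\le\sigma\le1\le\varpi$ such that $\sigma\|y\|\le\|P_hy\|\le\varpi\|y\|$ for all $h$ and $y$.

No other relation between the functions $f_h$ is assumed. The level sets are convex, and they are compact by (3.1).

**Condition 3.2.** There are constants $\tau,\eta\in(0,1]$ such that

$$\|R_hg_{h,k}\|_*\ge\tau\|g_{h,k}\|_*\quad\text{at recursive iterations,}$$

$$-g_{h,k}^\top d_{h,k}\ge\eta\|g_{h,k}\|_*\|d_{h,k}\|>0\quad\text{at direct iterations.}$$

With Euclidean norms, the test (2.1) gives $\tau=\min\{1,\kappa\}$, and the second requirement follows from Condition 4.5 of [16]. The results of this subsection hold for any switching rule that obeys Condition 3.2.

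We use the constants

$$\chi=\frac Mm,\qquad \theta=\frac{2\rho_1(1-\rho_2)}{\chi},\qquad a=\theta\eta^2,\qquad b=\frac{\theta}{\chi\varpi^2},\qquad \nu=\frac{\tau^2}{\chi\varpi^2}.$$

Note that $a\le\theta<1/2$ and $b\tau^2=\theta\nu$. The first lemma is a subspace form of two standard inequalities.

**Lemma 3.3.** *Suppose Assumption 3.1 holds. Let $x$ lie in the level set of $\psi_h$, and put $r=R_{p,h}\nabla\psi_h(x)$ and $j=h-p$. Then*

$$\frac{\|r\|_*^2}{2M\varpi^{2j}}\le\mathcal E_p(x)\le\frac{\|r\|_*^2}{2m\sigma^{2j}},$$

*where the upper bound is asserted if $\sigma>0$ or $j=0$ (with $\sigma^0=1$).*

*Proof.* If $x+P_{h,p}y$ lies in the level set, then (3.1) gives

$$\psi_h(x+P_{h,p}y)\ge\psi_h(x)-\|r\|_*\|y\|+\tfrac m2\sigma^{2j}\|y\|^2 .$$

Minimizing the right side gives the upper bound.

For the lower bound, assume $r\ne0$ and choose $y$ with $\|y\|=1$ and $r^\top y=-\|r\|_*$. Let $\phi(t)=\psi_h(x+tP_{h,p}y)$, and let $t^*$ be the first positive zero of $\phi'$. For $t\in[0,t^*]$ the point stays in the level set, so $\phi'(t)\le-\|r\|_*+M\varpi^{2j}t$. Hence $t^*\ge\|r\|_*/(M\varpi^{2j})$. Integrating up to this last value proves the bound. ∎

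The next lemma transfers decrease between levels with a constant that does not involve $K$. It sharpens [16, Lemma 3.2].

**Lemma 3.4.** *Suppose Assumption 3.1 and Condition 3.2 hold. A direct iteration satisfies*

$$\delta_{h,k}\ge a\,\frac{\|g_{h,k}\|_*^2}{2m}. \tag{3.2}$$

*If the coarse sequence of a recursive iteration lowers $\psi_{h-1}$ by $\Delta$, then*

$$\delta_{h,k}\ge\theta\Delta/\varpi^2. \tag{3.3}$$

*In particular, if $\Delta\ge qE_{h-1,0}$, then*

$$\delta_{h,k}\ge bq\,\frac{\|R_hg_{h,k}\|_*^2}{2m}. \tag{3.4}$$

*Proof.* We drop the subscripts $h,k$. Along a descent direction, (2.2) and (3.1) give $(1-\rho_2)|g^\top d|\le\alpha M\|d\|^2$. Therefore

$$\delta\ge\rho_1\alpha|g^\top d|\ge\frac{\theta}{2m}\,\frac{(g^\top d)^2}{\|d\|^2}. \tag{3.5}$$

Together with Condition 3.2, this proves (3.2).

In a recursive iteration $d=P_hy$, where $y$ is the total displacement of the coarse sequence. That sequence starts with the nonzero gradient $R_hg$, so $\Delta>0$ by induction on the level. Uniform convexity of $\psi_{h-1}$ gives $-\Delta\ge(R_hg)^\top y+\frac m2\|y\|^2$. Hence

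$$-g^\top d\ge\Delta+\tfrac m2\|y\|^2\ge\sqrt{2m\Delta}\,\|y\|\ge\sqrt{2m\Delta}\,\|d\|/\varpi .$$

So $d$ is a descent direction, and (3.5) yields (3.3). Finally, Lemma 3.3 on level $h-1$ gives $E_{h-1,0}\ge\|R_hg\|_*^2/(2M)$, and (3.4) follows. ∎

We now bound the progress of a single iteration. Put

$$\gamma=\min\{a,\ \theta\nu/2\},\qquad \lambda=\min\big\{1,\ \theta\nu\max\{\chi,K/2\}\big\}.$$

**Lemma 3.5.** *Suppose Assumption 3.1 and Condition 3.2 hold. Then every iteration satisfies $\delta_{h,k}\ge\gamma\lambda^h\|g_{h,k}\|_*^2/(2m)$.*

*Proof.* We use induction on $h$. Direct iterations, which include all iterations on level $0$, are covered by (3.2). Consider a recursive iteration, and write $r=\gamma\lambda^{h-1}$ and $Q=\|g_{h,k}\|_*^2/(2m)$.

The first coarse iteration alone gives $\Delta\ge r\tau^2Q$. By (3.3), $\delta_{h,k}\ge\theta\nu\chi\, rQ$.

Moreover, by the induction hypothesis and Lemma 3.3, each coarse iteration removes at least the fraction $r$ of the coarse gap. The coarse sequence either reaches its minimizer or takes $K$ iterations. It therefore removes at least the fraction

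$$1-(1-r)^K\ge\frac{Kr}{1+Kr}\ge\tfrac12\min\{1,Kr\}.$$

From (3.4) and $r\le\theta\nu/2$ we get

$$\delta_{h,k}\ge\tfrac{\theta\nu}{2}\min\{1,Kr\}\,Q\ge\min\{1,K\theta\nu/2\}\,rQ.$$

The larger of the two bounds is at least $\lambda rQ$. ∎

Lemma 3.5 is independent of the level once $K$ is of order $\tau^{-2}$. To lower this to a logarithm, we have to consider blocks of iterations. For $\sigma>0$ define

$$t_*=\Big\lceil\frac{2}{b\sigma^2}\ln\frac2\nu\Big\rceil,\qquad K_*=\lceil1/a\rceil\,(t_*+1). \tag{3.6}$$

**Theorem 3.6.** *Suppose Assumption 3.1 and Condition 3.2 hold.*

*(i) For every $K\ge1$, we have $E_{N,k+1}\le(1-\gamma\lambda^N)E_{N,k}$.*

*(ii) If $\sigma>0$ and $K\ge K_*$, then*

$$E_{N,k}\le2^{-\lfloor k/K_*\rfloor}E_{N,0}.$$

*The number $K_*$ does not depend on $N$. It is $O(\log(2/\tau))$ for fixed $\chi,\varpi,\sigma,\eta,\rho_1,\rho_2$.*

*(iii) If $\sigma>0$, then for every $K\ge1$ we have $E_{N,k}\le2^{-\lfloor k/T\rfloor}E_{N,0}$ with $T\le C_N\log^N(2/\tau)$. Here $C_N$ depends only on $N,\chi,\varpi,\sigma,\eta,\rho_1,\rho_2$.*

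*In all cases the minimizer $x_N^*$ satisfies $\|x_{N,k}-x_N^*\|^2\le2E_{N,k}/m$.*

*Proof.* Part (i) follows from Lemmas 3.3 and 3.5, and the last assertion follows from (3.1).

(ii) We show by induction on $h$ that any $K_*$ consecutive iterations of a sequence on level $h$ at least halve its gap. Since $(1-a)^{\lceil1/a\rceil}<1/2$, it is enough to show that any $t_*+1$ consecutive iterations multiply the gap by at most $1-a$.

Let these iterations be $k,\dots,k+t_*$. If one of them is direct, the claim follows from (3.2) and Lemma 3.3. This settles the case $h=0$.

Suppose instead that all of them are recursive. By the induction hypothesis and $K\ge K_*$, each of their coarse sequences removes at least half of its gap. Then (3.4) and Lemma 3.3 give

$$\delta_{h,i}\ge\tfrac12b\sigma^2\,\mathcal E_{h-1}(x_{h,i}),\qquad k\le i\le k+t_*.$$

A recursive iteration lowers $\mathcal E_{h-1}$ by exactly $\delta_{h,i}$. Hence

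$$\mathcal E_{h-1}(x_{h,k+t_*})\le e^{-t_*b\sigma^2/2}\,\mathcal E_{h-1}(x_{h,k})\le\tfrac\nu2E_{h,k}.$$

On the other hand, iteration $k+t_*$ is still recursive. Lemma 3.3 and Condition 3.2 therefore give

$$\mathcal E_{h-1}(x_{h,k+t_*})\ge\frac{\tau^2\|g_{h,k+t_*}\|_*^2}{2M\varpi^2}\ge\nu E_{h,k+t_*}.$$

Thus $E_{h,k+t_*}\le E_{h,k}/2\le(1-a)E_{h,k}$, which completes the induction.

(iii) Put $\beta=\chi^{-1}(\sigma/\varpi)^{2N}$ and $c_j=a(\theta\beta/\varpi^2)^j$.

*Step 1.* We show that an iteration $(h,k)$ of height $p$ satisfies

$$\delta_{h,k}\ge c_{h-p}\,\mathcal E_p(x_{h,k}). \tag{3.7}$$

For $h=p$ this follows from (3.2) and Lemma 3.3. For $h>p$, all iterations of the coarse sequence have height at most $p$, and at least one has height $p$. By induction on $h$, that sequence achieves $\Delta\ge c_{h-1-p}\,\mathcal E_p(x_{h-1,0})$, where the partial gap is that of $\psi_{h-1}$. The two models have the same restricted gradient on level $p$, namely $R_{p,h-1}g_{h-1,0}=R_{p,h}g_{h,k}$. So Lemma 3.3 gives $\mathcal E_p(x_{h-1,0})\ge\beta\,\mathcal E_p(x_{h,k})$, and (3.3) proves (3.7).

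*Step 2.* Suppose iteration $(N,k)$ has height less than $p$, where $1\le p\le N$. Then it is recursive, and so are the nested first iterations on levels $N-1,\dots,p$. On level $p$, Condition 3.2 gives $\|R_{p-1,N}g_{N,k}\|_*\ge\tau\|R_{p,N}g_{N,k}\|_*$. By Lemma 3.3,

$$\mathcal E_{p-1}(x_{N,k})\ge\beta\tau^2\,\mathcal E_p(x_{N,k}). \tag{3.8}$$

*Step 3.* Let

$$J=\lceil1/c_N\rceil,\qquad t=\Big\lceil\log_2\frac{2}{\beta\tau^2}\Big\rceil,\qquad T_0=J,\qquad T_p=J(tT_{p-1}+1).$$

We claim that $T_p$ consecutive finest-level iterations of height at most $p$ at least halve $\mathcal E_p$. For $p=0$ this follows from (3.7).

For $p\ge1$, split the iterations into $J$ blocks of length $tT_{p-1}+1$. A block that contains an iteration of height $p$ multiplies $\mathcal E_p$ by at most $1-c_N$, by (3.7). In any other block, the first $tT_{p-1}$ iterations multiply $\mathcal E_{p-1}$ by at most $2^{-t}\le\beta\tau^2/2$, by induction on $p$. Applying (3.8) at the last iteration of the block, and $\mathcal E_{p-1}\le\mathcal E_p$ at the first, shows that $\mathcal E_p$ has been at least halved.

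Every block thus contributes a factor of at most $1-c_N$, and the claim follows. Take $T=T_N\le J^{N+1}(t+1)^N$, and note that $J$ depends on neither $\tau$ nor $K$. ∎

**Remark 3.7.** The proofs of (i) and (ii) are unchanged if a coarse sequence may return as soon as it has removed half of its gap. By Lemma 3.3, the stopping test $\|g_{h,k}\|_*^2\le\|g_{h,0}\|_*^2/(2\chi)$ ensures this.

### 3.2. Sharpness of the Threshold

A smaller order of $K$ fails even for quadratics with exact coarse models and condition number at most two. Assume $\rho_1<1/2$, and put

$$\varepsilon=\tfrac13\min\{1-2\rho_1,\ \rho_2/3\},\qquad \ell=\frac{\ln(1/(8\kappa))}{\ln(1/\varepsilon)}-1 .$$

Let level $h$ be $\mathbb R^{h+1}$, with coordinates $0,\dots,h$ and the Euclidean norm, and let $P_hy=(y,0)$. Let $B_h$ be the tridiagonal matrix whose three diagonals consist of ones. Set

$$A_h=I-\varepsilon B_h,\qquad f_h(x)=\tfrac12x^\top A_hx. \tag{3.9}$$

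The spectral norm of $B_h$ is at most $3$, and $\varepsilon<1/9$. So Assumption 3.1 holds with $m=2/3$, $M=4/3$ and $\sigma=\varpi=1$.

**Theorem 3.8.** *Let $\rho_1<1/2$ and $N,K\ge1$, and let $\kappa$ be so small that $\ell\ge1$. Apply Algorithm 1 to (3.9) with the test (2.1), steepest descent direct directions and unit step sizes. Start at $x_{N,0}=A_N^{-1}e_N$, where $e_N$ is the last unit vector. Then every step on every level satisfies (2.2), and*

$$E_{N,k}\ge\tfrac12\,\varepsilon^{\,2+2k(K/\ell)^N}E_{N,0}\qquad\text{for all }k. \tag{3.10}$$

*Proof.* *Step 1: reduction to one vector.* Since $A_{h-1}=R_hA_hP_h$,

$$\psi_{h-1}(x_{h-1,0}+y)-\psi_{h-1}(x_{h-1,0})=\psi_h(x_{h,k}+P_hy)-\psi_h(x_{h,k}).$$

At any moment, let $z$ be the finest iterate plus the prolongated displacements of all unfinished coarse sequences, and let $g=A_Nz$. The gradient on the level $h$ currently being processed is $(g_0,\dots,g_h)$. Because the step sizes are one, entering or leaving a level does not change $z$.

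Let $\Pi_p$ be the projection onto the coordinates $0,\dots,p$. A direct step on level $p$, which we call a $p$-step, replaces $z$ by $z-\Pi_pg$. It decreases $f_N$, since $M<2$, and it replaces $g$ by

$$g^+=(I-\Pi_p)g+\varepsilon B_N\Pi_pg. \tag{3.11}$$

Initially $g=e_N$. Hence $g\ge0$ throughout, and a $p$-step satisfies

$$g_p^+\ge\varepsilon g_p,\qquad g_i^+\ge g_i\quad(i>p). \tag{3.12}$$

*Step 2: the unit steps are admissible.* Consider an iteration of height $p$ on any level. Let $e$ and $e'$ be the errors of $z$ before and after it, relative to the minimizer of $f_N$ on $z+\operatorname{range}\Pi_p$. Regard them as vectors of level $p$, with the inner product $\langle\cdot,\cdot\rangle_A$ defined by $A_p$.

A $p$-step multiplies the error by $\varepsilon B_p$, which commutes with $A_p$. Steps on coarser levels decrease $f_N$, so they do not increase the $A$-norm of the error. Thus $\|e'\|_A\le\omega\|e\|_A$ with $\omega=3\varepsilon$.

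Normalize so that $\|e\|_A=1$. Along the direction $e'-e$, the initial slope $\langle e,e'-e\rangle_A$ lies in $[-1-\omega,-1+\omega]$. The decrease is at least $(1-\omega^2)/2\ge\rho_1(1+\omega)$. The final slope is $\langle e',e'-e\rangle_A\ge-\omega\ge-\rho_2(1-\omega)$. These inequalities imply (2.2).

*Step 3: many steps separate two $p$-steps.* Call two $p$-steps *adjacent* if all direct steps between them are on levels below $p$. Let $p\ge1$ and take an adjacent pair. Let $u$ and $v$ be the values of $g$ just before and just after the first step, and let $w$ be its value just before the second.

The test (2.1) fails on level $p$ at $u$. Since $\kappa\le1/2$, this gives $0<|\Pi_pu|\le\frac43u_p$. By (3.11),

$$|\Pi_pv|\le3\varepsilon|\Pi_pu|\le4\varepsilon u_p\le4v_{p-1},$$

and $v_{p-1}>0$. The partial gap $\mathcal E_p(z)$ of $f_N$ does not increase between the two steps, so Lemma 3.3 gives $|\Pi_pw|\le\sqrt2\,|\Pi_pv|$. The test also fails at $w$, whence

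$$w_{p-1}<\kappa|\Pi_pw|\le8\kappa\,v_{p-1}.$$

Let $s$ be the number of $(p-1)$-steps between the pair. By (3.12), $w_{p-1}\ge\varepsilon^sv_{p-1}$. Thus $\varepsilon^s<8\kappa$, that is, $s-1>\ell$.

These $(p-1)$-steps form $s-1$ consecutive adjacent pairs. Number all direct steps in chronological order. The numbers of adjacent $0$-steps differ by one. Induction on $p$ now shows that, for $p\ge1$, more than $\ell^p$ direct steps lie strictly between adjacent $p$-steps.

*Step 4: the rate.* One finest-level iteration contains at most $K^N$ direct steps. So more than $(\ell/K)^N$ iterations separate successive $N$-steps. The number $j$ of $N$-steps among the first $k$ iterations is therefore at most $1+k(K/\ell)^N$. By (3.12), $g_N\ge\varepsilon^j$. Lemma 3.3 gives $E_{N,k}\ge\varepsilon^{2j}/(2M)$ and $E_{N,0}\le1/(2m)$, which proves (3.10). ∎

**Corollary 3.9.** *Fix $\rho_1<1/2$, $\rho_2$, $\chi\ge2$, $\varpi$, $\sigma>0$ and $\eta$. Consider all runs of Algorithm 1 with the test (2.1) that satisfy Assumption 3.1 and Condition 3.2 in Euclidean norms with these constants. Let $T(N,K,\kappa)$ be the least integer $T$ such that all of them obey $E_{N,k}\le2^{-\lfloor k/T\rfloor}E_{N,0}$. There are $c,C>0$ such that, for all sufficiently small $\kappa$:*

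*(a) if $K\ge C\log(1/\kappa)$, then $T(N,K,\kappa)\le C\log(1/\kappa)$ for all $N$;*

*(b) if $K\le c\log(1/\kappa)$, then $T(N,K,\kappa)\ge c\,2^N$ for all $N\ge1$.*

*Moreover, for fixed $N,K\ge1$, we have $T(N,K,\kappa)=\Theta(\log^N(1/\kappa))$ as $\kappa\to0$.*

*Proof.* Letting $k\to\infty$ in (3.10) gives $T\ge(\ell/K)^N/(2\log_2(1/\varepsilon))$. Combine this with parts (ii) and (iii) of Theorem 3.6. ∎

### 3.3. Dropping Uniform Convexity on the Finest Level

Uniform convexity is needed only on the coarse levels if one asks for a sublinear rate.

**Theorem 3.10.** *Suppose Condition 3.2 and Assumption 3.1 hold, except that the left inequality of (3.1) is not required for $h=N$. Suppose the initial level set of $f_N$ lies within distance $\varrho$ of a minimizer. Then*

$$E_{N,k}\le\frac{2m\varrho^2}{\gamma\lambda^N\,k},\qquad k\ge1 .$$

*If $K\ge2/(\theta\nu)$, the factor $\lambda^N$ equals one.*

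*Proof.* The proofs of Lemmas 3.4 and 3.5 for level $N$ use the left inequality of (3.1) only on coarser levels, so both lemmas still hold. Convexity gives $E_{N,k}\le\varrho\|g_{N,k}\|_*$. Hence $E_{N,k}-E_{N,k+1}\ge cE_{N,k}^2$ with $c=\gamma\lambda^N/(2m\varrho^2)$. While the gaps are positive, this implies $1/E_{N,k+1}-1/E_{N,k}\ge c$. Summation gives the result. ∎

Unlike [16, Theorem 4.17], this result gives a rate and needs no upper bound on the step sizes. It does need uniformly convex coarse objectives, but these can be arranged. If the norms come from inner products and the right inequality of (3.1) holds globally, add $\frac M2\|x\|^2$ to each $f_h$ with $h<N$. The hypotheses on convexity then hold with $\chi=2$, and the finest problem is unchanged.

## 4. Finite Element Problems

Let $\Omega\subset\mathbb R^D$, $D\in\{2,3\}$, be a bounded Lipschitz polyhedral domain. Take nested, shape-regular, quasi-uniform simplicial meshes of size proportional to $2^{-h}$, obtained by uniform refinement. Identify $x\in\mathbb R^{n_h}$ with the continuous piecewise linear function that has interior nodal values $x$ and vanishes on $\partial\Omega$. We assume $n_0\ge1$, so $n_h$ is comparable to $2^{Dh}$.

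Let $P_h$ represent inclusion, and use the energy norm $\|x\|=\|\nabla x\|_{L^2(\Omega)}$. Then $\sigma=\varpi=1$.

**Assumption 4.1.** Each $f_h$ is twice continuously differentiable and satisfies (3.1) on all of $\mathbb R^{n_h}$ in the energy norm, with $m$ and $M$ independent of $h$.

An example is $\int_\Omega W(\cdot,\nabla x)+F(\cdot,x)$, where the Hessian of $W$ is uniformly positive definite and bounded, and $F$ is convex with bounded second derivative. The integrands may differ from level to level.

For $g\in\mathbb R^{n_h}$ put

$$w_j=2^{(D-2)j}|R_{j,h}g|^2,\qquad S_h(g)=w_0+\dots+w_h .$$

We use two known estimates, with constants $C_B,C_I\ge1$ independent of $h$:

$$C_B^{-1}\|g\|_*^2\le S_h(g)\le C_B\|g\|_*^2,\qquad \|y\|^2\le C_I\,2^{-(D-2)h}|y|^2\quad(y\in\mathbb R^{n_h}). \tag{4.1}$$

The first is the uniform spectral equivalence of the preconditioner of Bramble, Pasciak and Xu [4]; see [3, 11]. The second is the standard inverse inequality.

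### 4.1. Mesh-Independent Convergence

Fix $\zeta\in[0,1)$ and write $G=\nabla^2\psi_h(x_{h,k})$. We call $d$ an *inexact Newton direction* if

$$\|d-\hat d\|_G\le\zeta\|\hat d\|_G,\qquad \hat d=-G^{-1}g_{h,k}.$$

**Theorem 4.2.** *Suppose Assumption 4.1 holds. Run Algorithm 1 with the Euclidean test (2.1), any $\kappa\in(0,1]$, and inexact Newton directions at direct iterations. There is an integer $K_*\le C\log(2/\kappa)$, with $C$ independent of $N$ and $\kappa$, such that $K\ge K_*$ implies $E_{N,k}\le2^{-\lfloor k/K_*\rfloor}E_{N,0}$.*

*Proof.* We verify Condition 3.2 in the energy norm. Put $\xi=2^{D-2}\kappa^{-2}$. The test (2.1) says that $w_h\le\xi w_{h-1}$, which implies $S_h(g)\le(1+\xi)S_{h-1}(R_hg)$. By (4.1) we may take $\tau^{-2}=C_B^2(1+\xi)$.

For an inexact Newton direction, expanding the square gives

$$-2g^\top d=2\hat d^\top Gd\ge(1-\zeta^2)\|\hat d\|_G^2+\|d\|_G^2\ge2\sqrt{1-\zeta^2}\,\|\hat d\|_G\|d\|_G .$$

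Since $\|\hat d\|_G^2\ge\|g\|_*^2/M$ and $\|d\|_G^2\ge m\|d\|^2$, we may take $\eta^2=(1-\zeta^2)/\chi$. Now apply Theorem 3.6(ii). ∎

For comparison, the Euclidean condition number of these problems grows at least like $4^N$. The fraction of the gap that [16, Theorem 4.11] guarantees per iteration is then $2^{-\Omega(N^2)}$.

### 4.2. Linear Work

With a uniform cap, one finest-level iteration may contain $K^N$ coarse steps. To control the work, we borrow the spacing of inner iterations from [10, 15]. Call level $h$ a *checkpoint* if an integer $s$ divides $N-h$. Use the cap $K$ on checkpoints below $N$ and the cap $1$ on all other coarse levels. We consider two versions.

- **(A)** The test is (2.1) with $\kappa>1/2$. Direct directions are inexact Newton directions, computed in $O(n_h)$ operations.
- **(B)** The test is $S_{h-1}(R_hg)\ge\kappa^2S_h(g)$ with $2^{-D}<\kappa^2<1$. Direct directions are $d=-g$.

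Version (B) solves no linear systems and uses no Hessians.

**Theorem 4.3.** *Suppose Assumption 4.1 holds, and consider version (A) or (B). There are $s$, $K$ and $\gamma>0$, independent of $N$, such that*

$$E_{N,k+1}\le(1-\gamma)E_{N,k}$$

*for all starting points and all step sizes satisfying (2.2). If $\nabla f_h$ can be evaluated in $O(n_h)$ operations, such step sizes can be found so that reducing the gap by a factor $\epsilon\in(0,1/2]$ takes $O(n_N\log(1/\epsilon))$ operations.*

*Proof.* *Step 1: passing between checkpoints.* Consider an iteration with gradient $g$ on a checkpoint $h$. The levels between checkpoints take one iteration each. So the iteration descends with the gradients $R_{j,h}g$ until it either takes a direct step on a level $p>h-s$ or calls the checkpoint $p=h-s$.

Write $S_j=w_0+\dots+w_j$. The tests passed on levels $p+1,\dots,h$ imply

$$S_h\le\Gamma S_p,\qquad \Gamma=\begin{cases}(s+1)\max\{1,\xi\}^s&\text{in (A)},\\ \kappa^{-2s}&\text{in (B)},\end{cases}$$

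where $\xi=2^{D-2}\kappa^{-2}$. In (A) this follows from $w_j\le\xi^{j-p}w_p$ for $p\le j\le h$. The restrictions on $\kappa$ give $\Gamma=o(2^{Ds})$ as $s\to\infty$ in both versions.

If the checkpoint $h-s$ is called, (4.1) gives

$$\|R_{h-s,h}g\|_*^2\ge\frac{\|g\|_*^2}{C_B^2\Gamma}.$$

The direction on level $h$ is then a positive multiple of the prolongated displacement of that call.

If a direct direction $y$ is used on level $p$, the direction $d$ on level $h$ is a positive multiple of $P_{h,p}y$. We claim that

$$\frac{(g^\top d)^2}{\|d\|^2}\ge c_0S_p\ge\frac{c_0}{C_B\Gamma}\|g\|_*^2 .$$

In (A), the proof of Theorem 4.2 and (4.1) give this with $c_0=(1-\zeta^2)/(\chi C_B)$. In (B), the inverse inequality bounds the left side below by $w_p/C_I$. Since $p=0$ or the test failed on level $p$, we have $w_p\ge(1-\kappa^2)S_p$. So $c_0=(1-\kappa^2)/C_I$ will do.

*Step 2: the rate.* The conditions (2.2) depend only on the product $\alpha d$. Hence the iterations on the checkpoints form a run of Algorithm 1 on the hierarchy of checkpoints, with prolongations $P_{h,h-s}$. In this run, an iteration that does not reach the next checkpoint counts as direct. By Step 1, Condition 3.2 holds with

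$$\tau^2=\frac{1}{C_B^2\Gamma},\qquad \eta^2=\frac{c_0}{C_B\Gamma}.$$

Take $K=\lceil2\chi C_B^2\Gamma/\theta\rceil$, so that $\lambda=1$. Fix $s$ so large that $K\le2^{Ds-1}$. Theorem 3.6(i) gives the contraction.

*Step 3: the line search.* Scale $d$ so that $-g^\top d=\|d\|^2$, and let $\phi(\alpha)=\psi_h(x+\alpha d)/\|d\|^2$. Then $\phi'(0)=-1$ and $m\le\phi''\le M$. The step sizes with $-\rho_2\le\phi'(\alpha)\le-\rho_1$ satisfy (2.2), by convexity. They form an interval of length at least $(\rho_2-\rho_1)/M$ inside $(0,1/m)$. Bisection therefore finds one with a bounded number of gradient evaluations.

*Step 4: the work.* Both tests and the energy norm can be evaluated in $O(n_h)$ operations. So an iteration on level $h$ costs $O(n_h)$, apart from its recursive call. One finest-level iteration contains at most

$$K^{\lfloor(N-h)/s\rfloor}\le2^{(D-1/s)(N-h)}$$

iterations on level $h$. Since $n_h\le C2^{-D(N-h)}n_N$, its total cost is at most $Cn_N\sum_{j\ge0}2^{-j/s}=O(n_N)$. ∎

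## 5. Discussion

In the worst case over the uniformly convex classes of Corollary 3.9, the cap $K$ decides whether the method of [16] has a level-independent rate. The transition occurs at order $\log(1/\kappa)$. Below it, each direct step can create a coarse residual that must be reduced by a factor of order $\kappa$ before the next direct step on that level is allowed. These delays multiply across the levels.

Our sharpness statements concern the dependence on $\kappa$. The constant in (3.6) grows like $\chi^3\eta^{-2}$ up to a logarithm, and we do not claim that this is optimal. In particular, the bounds do not certify the values $K=20$ and $\kappa=10^{-4}$ used in the experiments of [16].

Under Assumption 4.1, linear work can also be attained by a gradient method with a linear multilevel preconditioner. Theorem 4.3 shows that it is attained by the recursive nonlinear method too, with no smoothing schedule and no closeness assumption between the objectives on different levels. Whether the same holds for steepest descent directions combined with the Euclidean test (2.1) is not settled here.
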